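# Linear Speedup without Independent Samples in Compressed Zeroth-Order Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $n$ agents that minimize a smooth nonconvex cost in dimension $p$, using two function values per data sample and compressed messages. Wang, Yi and Hong obtained the rate $\mathcal O(\sqrt{p/(nT)})$ after $T$ iterations when all samples are independent. We show that independence is not needed. We allow arbitrary dependence among the samples of one iteration, and assume that the law of each sample, given the network's data up to $h$ iterations earlier, is within $(\tau/h)^\theta$ of its nominal law in total variation. The proposed compressed zeroth-order random switching (CZRS) algorithm attains the rate $\mathcal O(\sqrt{p/(nT)}+(\tau/T)^{\min\{\theta,2/3\}})$ for $\theta\ne2/3$. Hence, for every $\theta>1/2$, linear speedup holds with a leading term free of the mixing time, even if all agents see the same data. A lower bound shows that the threshold $1/2$ is exact and that the second term is optimal for $\theta<2/3$. We also determine the cost of dependence under the Polyak–Łojasiewicz condition.

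## I. INTRODUCTION

Distributed zeroth-order methods let a network of agents solve an optimization problem from function values alone. Their main benefit is linear speedup: $n$ agents need $n$ times fewer iterations than one agent. The usual explanation is that the agents average independent noise. In practice, however, sensors observe a common environment, data come from dynamical systems, and samples are reused.

For independent samples, the theory is well developed. The rate $\mathcal O(\sqrt{p/(nT)})$ for the squared gradient norm was proved in [2] under exact communication. Wang, Yi and Hong [1, Theorem 1] obtained $\mathcal O(\sqrt{p/(nT)})+\mathcal O(n/T)$ under compression with their CZSD algorithm. They also obtained $\mathcal O(p/(nT))$ under the Polyak–Łojasiewicz (P–Ł) condition. Their bound on data heterogeneity was removed in [3]. A lower bound of order $p\epsilon^{-4}$ on the number of queries appears in [4], for a class whose sample functions need not be smooth. Variance reduction gives faster rates [5], [6], but it differentiates one sample at two points, which takes more than two function values.

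For dependent samples, the available rates are weaker. Convex problems were treated in [7], [8]. For nonconvex problems with Markov data of mixing time $\tau$, first-order methods attain $\tilde{\mathcal O}(\sqrt{\tau/T})$ [9], [10], and decentralized methods were studied in [11]. The closest zeroth-order result we know is [12]. It shows, for centralized strongly convex problems, that dimension and mixing time add rather than multiply. In these bounds the dependence still affects the leading term.

This leads to the following question: *How much independence does the rate $\mathcal O(\sqrt{p/(nT)})$ require?*

**Main Contributions:** We propose the CZRS algorithm, which uses the oracle and the compressor class of [1].

(i) Theorem 1 establishes the rate $\mathcal O(\sqrt{p/(nT)}+(\tau/T)^{\min\{\theta,2/3\}})$ for $\theta\neq2/3$, without independence across agents or across time. Its growth condition covers those of both [1] and [3].

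(ii) For $\theta>1/2$, the leading term is independent of $\tau$, $\theta$, the graph and the compressor. To our knowledge, no such result was known for two-point feedback, even for one agent with Markov data.

(iii) Theorem 3 shows that linear speedup is impossible in general for $\theta\le1/2$, and that the dependence term in Theorem 1 is optimal for $\theta<2/3$.

(iv) Under the P–Ł condition, Theorem 2 gives $\mathcal O(p/(nT)+(\tau/T)^{\min\{\theta,1\}})$ for $\theta\neq1$. Its dependence term is also optimal.

**Notations:** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $[x]_1$ for the first coordinate of $x$, and $\mathbb S^p$ for the unit sphere in $\mathbb R^p$. For a random vector, $\|X\|_{L^2}^2=\mathbb E\|X\|^2$. For $\mathbf z=(z_1,\dots,z_n)$, let $\bar z=\frac1n\sum_iz_i$, $\bar{\mathbf z}=(\bar z,\dots,\bar z)$ and $\|\mathbf z\|_*^2=\frac1n\sum_i\mathbb E\|z_i\|^2$. For $b\ge1$, $\lfloor b\rfloor_2$ is the largest power of two not exceeding $b$. For a power of two $B$, let $\mathbb D(B)=\{1,2,4,\dots,B\}$. Total variation distance is $d_{\rm TV}(P,D)=\sup_A|P(A)-D(A)|$. Constants $C$ are absolute, constants $C_\theta$ depend only on $\theta$, and both may change between lines.

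**Organization:** Section II gives the model, Section III the algorithm and its error analysis, and Section IV the theorems. Section V gives an example, and Section VI concludes. The proofs are in the Appendix.

## II. PROBLEM FORMULATION

A network of $n\ge2$ agents, all starting from the origin, solves

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi).$$

We assume $f^*=\inf f>-\infty$ and $f(0)-f^*\le\Delta$, where $\Delta>0$. The sample spaces are standard Borel. In iteration $k\in[T]$, agent $i$ may evaluate $F_i(\cdot,\xi_{i,k})$ at two points and send one compressed vector to its neighbors.

### A. Communication Network and Compression

The graph is undirected and connected. Its Laplacian $L$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_n$ besides zero, and we put $\rho=\lambda_2/\lambda_n$.

**Assumption 1 (Generalized contractive compressor).** There are $r>0$ and $\delta\in(0,1]$ such that $\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\delta)\|x\|^2$ for all $x$. Each call uses fresh randomness.

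### B. Stochastic Zeroth-Order Gradient Estimator

For $\mu>0$ and $\zeta$ uniform on $\mathbb S^p$, we use the two-point estimator of [1], [2]:

$$G_i(x,\xi,\zeta)=\frac p\mu\big(F_i(x+\mu\zeta,\xi)-F_i(x,\xi)\big)\zeta .$$

Its limit as $\mu\to0$ is $G_i^\circ(x,\xi,\zeta)=p\langle\nabla F_i(x,\xi),\zeta\rangle\zeta$. If $F_i(\cdot,\xi)$ is $\ell$-smooth, then

$$\|G_i-G_i^\circ\|\le p\ell\mu/2,\qquad \mathbb E_\zeta G_i^\circ=\nabla F_i(x,\xi),\qquad \mathbb E_\zeta\|G_i^\circ\|^2=p\|\nabla F_i(x,\xi)\|^2.\tag{1}$$

### C. Other Assumptions

**Assumption 2 (Smoothness).** Every $F_i(\cdot,\xi)$ has an $\ell$-Lipschitz gradient.

**Assumption 3 (Growth).** There are $\sigma,\eta\ge0$ such that, for all $x$,

$$M(x)^2:=\frac1n\sum_i\mathbb E_{\xi\sim\mathcal D_i}\|\nabla F_i(x,\xi)\|^2\le\sigma^2+\eta^2\ell\,(f(x)-f^*).$$

**Remark 1.** Both [1] and [3] bound the variance of $\nabla F_i$ by $\eta_1^2\|\nabla f_i\|^2+\sigma_1^2$. In addition, [1] assumes $\|\nabla f_i-\nabla f\|^2\le\eta_2^2\|\nabla f\|^2+\sigma_2^2$. Since $\|\nabla f\|^2\le2\ell(f-f^*)$, Assumption 3 follows with

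$$\sigma^2=\sigma_1^2+(1+\eta_1^2)\sigma_2^2,\qquad\eta^2=2(1+\eta_1^2)(1+\eta_2^2).$$

In [3] each $f_i$ is instead bounded below, and Assumption 3 follows from $\|\nabla f_i\|^2\le2\ell(f_i-\inf f_i)$.

The next assumption replaces independence. Let $\mathcal G_k$ be generated by the samples of all agents up to iteration $k$, with $\mathcal G_0$ trivial.

**Assumption 4 (Dependent data).** The array $(\xi_{i,k})$ is independent of the algorithm's own randomness. There are $\tau\ge1$ and $\theta>0$ such that, for all $i$, $k\ge0$ and $h\ge1$, almost surely,

$$d_{\rm TV}\big(\mathbb P(\xi_{i,k+h}\in\cdot\mid\mathcal G_k),\mathcal D_i\big)\le\phi_h:=\min\{1,(\tau/h)^\theta\}.\tag{2}$$

Moreover, $\frac1n\sum_i\mathbb E\|\nabla F_i(0,\xi_{i,k})\|^2\le\sigma^2+\eta^2\ell\Delta$ for all $k\geq1$.

**Remark 2.** The last condition follows from Assumption 3 when each $\xi_{i,k}$ has law $\mathcal D_i$. Condition (2) uses the type of mixing coefficient found in [8]. It concerns one future sample of one agent, so it is weaker than classical $\phi$-mixing and leaves the joint law of $(\xi_{1,k},\dots,\xi_{n,k})$ unrestricted. It covers the following cases:

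- Samples that are independent over time but arbitrarily coupled across agents, with $\tau=1$ and any $\theta$.
- Fresh samples that are each reused for $\tau$ iterations, with any $\theta$.
- A uniformly ergodic Markov chain with mixing time $t_{\rm mix}$, with $\tau=2t_{\rm mix}$ and $\theta=2$.

**Assumption 5 (P–Ł condition).** There is $\nu\in(0,\ell]$ such that $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$ for all $x$.

Assumption 5 is not used in Theorem 1. Throughout, we put

$$\Lambda=\sqrt{1+\eta^2+\sigma^2/(\ell\Delta)},\qquad\bar\theta=\min\{\theta,1\}.$$

## III. ALGORITHM AND ANALYSIS

### A. Algorithm Description

Suppose that an agent wants to estimate $\nabla f_i(x)-\nabla f_i(x')$ but can form only one finite difference per sample. It tosses a fair coin and reports either $2G_i(x,\xi,\zeta)$ or $-2G_i(x',\xi,\zeta)$. Given the data, the mean of this report is $\nabla F_i(x,\xi)-\nabla F_i(x',\xi)$, up to the finite-difference error.

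The variance of the report does not shrink as $x'\to x$. However, most of it now comes from the coin and the direction, which are independent across agents and iterations. The part that inherits the dependence of the data has size at most $2\ell\|x-x'\|$. CZRS builds its gradient estimates by adding such differences along a tree.

Several ingredients are known. Randomized queries are used against arbitrary additive noise in function values in [13], [14]. Recursive gradient differences are used in [5], with nested and tree-shaped versions in [15], [16]. Step 4 below is the compressed gossip method of [17].

A *schedule* consists of a number of epochs $K$, a parent $t^-\in\{0,\dots,t-1\}$ for each $1\le t<K$, and powers of two $B_0,\dots,B_{K-1}$. We fix

$$R=\Big\lceil\frac{64\ln(npT)}{\delta\rho^2}\Big\rceil,\qquad0<\mu\le\frac{\sqrt{\Delta/\ell}}{npT}.$$

The schedule is *feasible* if $KR+2\sum_tB_t\le T$.

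---

**Algorithm 1: Compressed Zeroth-Order Random Switching (CZRS)**

Set $x_{i,0}=0$. In epoch $t=0,\dots,K-1$, every agent $i$ performs four steps.

1. **Waiting.** Stay idle for $B_t$ iterations.
2. **Sampling.** Let $I_t$ be the next $B_t$ iterations. For each $k\in I_t$, draw a fresh uniform direction $\zeta_{i,k}$ and toss a fresh fair coin. Set
$$g_{i,k}=\begin{cases}G_i(0,\xi_{i,k},\zeta_{i,k}),&t=0,\\ 2G_i(x_{i,t},\xi_{i,k},\zeta_{i,k}),&t\ge1\text{ and heads},\\ -2G_i(x_{i,t^-},\xi_{i,k},\zeta_{i,k}),&t\ge1\text{ and tails}.\end{cases}$$
3. **Gradient estimate.** Set $m_{i,t}=m_{i,t^-}+B_t^{-1}\sum_{k\in I_t}g_{i,k}$, omitting the first term when $t=0$.
4. **Communication.** Set $z_i=x_{i,t}-m_{i,t}/\ell$ and $y_i=0$. In each of the next $R$ iterations, send $q_i=\mathcal C(z_i-y_i)$ and update, in this order,
$$y_i\leftarrow y_i+\frac{q_i}r,\qquad z_i\leftarrow z_i-\frac{\delta\rho}{8\lambda_n}\sum_jL_{ij}y_j .$$
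The neighbors' $y_j$ are reconstructed from their messages. Finally, set $x_{i,t+1}=z_i$.

---

### B. Component Lemmas

In the rest of Section III and in Appendices B–D, we take $\ell=\Delta=1$. This amounts to replacing $F_i(x,\xi)$ by $F_i(\sqrt{\Delta/\ell}\,x,\xi)/\Delta$ and rescaling the compressor. It leaves $\Lambda$, $r$, $\delta$ and $\ell/\nu$ unchanged. Define

$$e_t=\bar m_t-\nabla f(\bar x_t),\qquad\mathcal E^2=\sum_{t<K}\|e_t\|_{L^2}^2,\qquad H=1+\mathcal E.$$

Let $g^\circ_{i,k}$ be obtained from $g_{i,k}$ by replacing $G_i$ with $G_i^\circ$ and the local iterates with their network averages. Put $\psi_{i,0}(\xi)=\nabla F_i(0,\xi)$ and, for $t\ge1$,

$$\psi_{i,t}(\xi)=\nabla F_i(\bar x_t,\xi)-\nabla F_i(\bar x_{t^-},\xi).$$

Writing $\operatorname{avg}$ for the average over $i\in[n]$ and $k\in I_t$, we split the error of epoch $t$ into three components:

$$\begin{aligned}&\text{(Perturbation)}&P_t&=\operatorname{avg}\,(g_{i,k}-g_{i,k}^\circ),\\&\text{(Randomization error)}&N_t&=\operatorname{avg}\,\big(g^\circ_{i,k}-\psi_{i,t}(\xi_{i,k})\big),\\&\text{(Data error)}&Z_t&=\operatorname{avg}\,\Big(\psi_{i,t}(\xi_{i,k})-\int\psi_{i,t}\,d\mathcal D_i\Big).\end{aligned}$$

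Let $\mathcal A(t)=\{t,t^-,(t^-)^-,\dots,0\}$ be the set of ancestors of $t$. Dominated convergence gives $\int\nabla F_i(x,\cdot)\,d\mathcal D_i=\nabla f_i(x)$. Telescoping then yields

$$e_t=\sum_{s\in\mathcal A(t)}(P_s+N_s+Z_s).\tag{3}$$

Lemmas 1–5 hold under Assumptions 1–4 for every feasible schedule. They are proved in Appendix B.

**Lemma 1 (Optimality).** For $0\le t\le K$,

$$2\,\mathbb E[f(\bar x_t)-f^*]+\sum_{s<t}\mathbb E\|\nabla f(\bar x_s)\|^2\le2+\mathcal E^2,\tag{4}$$

$$\sum_{s<K}\|\bar x_{s+1}-\bar x_s\|_{L^2}^2\le4H^2,\qquad\mathbb EM(\bar x_t)^2\le\Lambda^2H^2.\tag{5}$$

**Lemma 2 (Consensus and perturbation).** We have $\|\mathbf x_t-\bar{\mathbf x}_t\|_*\le\Lambda H/(npT)$ for $t\le K$, and $\|P_t\|_{L^2}\le5\Lambda H/(nT)$ for $t<K$.

The iterates are correlated with future samples. Assumption 3 therefore does not directly bound the gradients that the algorithm encounters. The next lemma supplies such a bound in terms of

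$$\Gamma=\max_{t<K}\sum_{s\in\mathcal A(t)\setminus\{0\}}\sqrt{(s-s^-)\phi_{B_s}},\qquad S=(2\Lambda+8\Gamma)H.$$

**Lemma 3 (Second moments).** If $k\in I_t$ and $s\in\mathcal A(t)$, then $\frac1n\sum_i\mathbb E\|\nabla F_i(\bar x_s,\xi_{i,k})\|^2\le S^2$.

**Lemma 4 (Randomization error).** We have $\|N_t\|_{L^2}\le2S\sqrt{p/(nB_t)}$. Consequently,

$$\|P_t+N_t\|_{L^2}\le7S\sqrt{p/(nB_t)}.\tag{6}$$

**Lemma 5 (Data error).** Let $d_t=\|\bar x_t-\bar x_{t^-}\|_{L^2}$ for $t\ge1$, and let $d_0=\infty$. Then

$$\|Z_t\|_{L^2}\le\frac8{\sqrt{B_t}}\sum_{h\in\mathbb D(B_t)}\sqrt h\,\min\{d_t\phi_h,\ S\sqrt{\phi_h}\}.\tag{7}$$

### C. Total Error

The bound (6) improves with $n$, while (7) improves when an iterate is close to its parent. The following *dyadic schedule* uses both facts.

Let $K=2^J$ with $J\ge1$. Epoch $0$ has level $j(0)=J$. For $t\ge1$, the level $j(t)$ is the largest $j$ such that $2^j$ divides $t$, and the parent is $t^-=t-2^{j(t)}$. Set

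$$j_*=\lceil\log_2(\Lambda\sqrt K)\rceil,\qquad\omega_j=1+\min\{j,\ J-j,\ |j-j_*|\},$$

$$B_t=B^{(j(t))},\qquad B^{(j)}=\Big\lfloor\frac{2^jT}{24K\omega_j^2}\Big\rfloor_2 .$$

The total error is governed by

$$\varepsilon_1(K)=\frac{\Lambda^2K^2p}{nT},\qquad\varepsilon_2(K)=\frac{\Lambda K^{3/2}\tau}T+\Lambda^2K\Big(\frac\tau T\Big)^{\bar\theta}.$$

**Lemma 6 (Total error).** Suppose Assumptions 1–4 hold and $\theta\notin\{2/3,1\}$. There are an absolute constant $c\in(0,1]$ and a constant $c_\theta\in(0,1]$, depending only on $\theta$, with the following property. If

$$\varepsilon_1(K)\le c,\qquad\varepsilon_2(K)\le c_\theta,\qquad2KR\le T,\tag{8}$$

then the dyadic schedule is well defined and feasible, and $\mathcal E\le1$.

*Proof.* See Appendix B.

## IV. MAIN RESULTS

We return to general $\ell$ and $\Delta$, and begin with stationary points.

**Theorem 1 (Stationary point).** Suppose Assumptions 1–4 hold and $\theta\notin\{2/3,1\}$. Run Algorithm 1 with the dyadic schedule, where $K\ge2$ is the largest power of two satisfying (8). If there is none, put $K=1$ and keep all agents at the origin. Then

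$$\frac1K\sum_{t<K}\mathbb E\|\nabla f(\bar x_t)\|^2\le\ell\Delta\left[C\Lambda\sqrt{\frac p{nT}}+C_\theta\Big(\frac{\Lambda\tau}T\Big)^{2/3}+C_\theta\Lambda^2\Big(\frac\tau T\Big)^{\bar\theta}+\frac{12R}T\right].\tag{9}$$

Moreover, for all $t\le K$,

$$\mathbb E[f(\bar x_t)-f^*]\le\frac{3\Delta}2,\qquad\frac1n\sum_i\mathbb E\|x_{i,t}-\bar x_t\|^2\le\frac{4\Lambda^2\Delta}{\ell\,(npT)^2}.\tag{10}$$

*Proof.* See Appendix C.

**Remark 3.** Assumption 4 remains true when $\theta$ is decreased, so the two excluded values can be replaced by slightly smaller ones. For every $\theta>1/2$, the first term of (9) dominates as $T\to\infty$. Its coefficient involves neither the dependence of the data, nor the graph, nor the compressor. For such $\theta$ and large $T$, only the first condition in (8) is binding, so the schedule does not depend on $\tau$ or $\theta$.

**Remark 4.** In all three cases of Remark 2, the rate is $\mathcal O(\sqrt{p/(nT)}+(\tau/T)^{2/3}+R/T)$ for $T\ge\tau$. Linear speedup therefore holds once

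$$T\gtrsim\max\{\tau,\ n^3\tau^4/p^3,\ nR^2/p\}.$$

For comparison, [1, Theorem 1] requires independent samples and $T\ge n^3/p$. In CZRS each agent sends at most $R\sqrt{nT/p}$ compressed vectors, compared with $T$ in CZSD. On the other hand, CZRS uses a common initial point and upper bounds on $\ell,\Delta,\sigma,\eta$. Its guarantee is for the iterate of a uniformly chosen epoch.

Under the P–Ł condition we use a different schedule. Let $\kappa=\ell/\nu$ and, for $1\le t<K$, set

$$K=\lceil\kappa\ln(nT)\rceil,\qquad t^-=0,\qquad B_0=\Big\lfloor\frac T8\Big\rfloor_2,\qquad B_t=\Big\lfloor\frac{\kappa T}{8(\kappa+K-t)^2}\Big\rfloor_2.\tag{11}$$

**Theorem 2 (Global optimum).** Suppose Assumptions 1–5 hold and $\theta\ne1$. For all $T$ above a threshold depending only on $n,p,\kappa,\Lambda,\tau,\theta,\delta,\rho$, the schedule (11) is feasible, (10) holds, and

$$\mathbb E[f(\bar x_K)-f^*]\le\kappa\Lambda^2\Delta\left[C\,\frac{\kappa p}{nT}+C_\theta\Big(\frac{\kappa\tau}T\Big)^{\bar\theta}\right].\tag{12}$$

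*Proof.* See Appendix D.

**Remark 5.** Suppose all samples are independent with laws $\mathcal D_i$. Then Lemma 3 holds with $\Gamma=0$ by (5). The $nB_t$ summands of $Z_t$ are orthogonal, so $\|Z_t\|_{L^2}\le2S/\sqrt{nB_t}$, which is absorbed by a bound of the form (6). All terms containing $\tau$ can then be deleted from (8), (9) and (12). This recovers the leading rates of Theorems 1 and 2 in [1].

The last result limits every algorithm, including centralized ones that observe whole sample functions.

**Theorem 3 (Lower bound).** Let $0<\nu\le\ell$, $\sigma>0$, $\eta\ge\sqrt2$, $\theta>0$ and $T\ge\tau\ge1$, and suppose $\sigma^2(\tau/T)^{\bar\theta}\le8\nu\Delta$. Let $\hat x$ be the output of any randomized algorithm that observes $F_i(\cdot,\xi_{i,k})$ for $i\in[n]$ and $k\in[T]$. There is an instance satisfying Assumptions 2–5, with $f(0)-f^*\le\Delta$, on which

$$\mathbb E\|\nabla f(\hat x)\|^2=2\nu\,\mathbb E[f(\hat x)-f^*]\ge\frac{\sigma^2}8\Big(\frac\tau T\Big)^{\bar\theta}.$$

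*Proof.* See Appendix E.

**Remark 6.** Fix $\ell,\Delta,\sigma>0$ and $\eta\ge\sqrt2$. Let $\mathfrak R_T$ be the minimax value of $\mathbb E\|\nabla f(\hat x)\|^2$ under Assumptions 1–4. Theorems 1 and 3 give three regimes.

| Decay exponent | Behavior of $\sqrt{nT/p}\ \mathfrak R_T$ as $T\to\infty$ |
|---|---|
| $\theta>1/2$ | upper limit at most $C\Lambda\ell\Delta$, for all $n$ and $\tau$ |
| $\theta=1/2$ | lower limit at least $\frac{\sigma^2}8\sqrt{n\tau/p}$ |
| $\theta<1/2$ | diverges, and $\mathfrak R_T=\Theta((\tau/T)^\theta)$ |

Thus, in this class, linear speedup for all $n$ is possible exactly when $\theta>1/2$. The dependence on $\tau/T$ is optimal in (9) for $\theta<2/3$, and in (12) for all $\theta\neq1$. We do not prove a lower bound for the first term of (9), or for the exponent $2/3$ when $\theta>2/3$.

## V. AN EXAMPLE

The following calculation shows that the guarantee of [1] does not extend to CZSD with dependent data. Let $F_i(x,\xi)=\frac12\|x\|^2+\xi[x]_1$. Give all agents the same sample $\xi_k$, where the $\xi_k$ are independent and uniform on $\{\pm\sigma\}$. Assumption 4 holds with $\tau=1$ and any $\theta$.

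The network average in CZSD moves by $-\alpha$ times the average of the two-point estimators, and [1, Theorem 1] prescribes $\alpha=\sqrt{n/(pT)}$. These estimators are unbiased for quadratics. Hence $u_k=\mathbb E\big[[\bar x_k]_1\mid\text{all samples}\big]$ satisfies $u_{k+1}=(1-\alpha)u_k-\alpha\xi_k$. For $\alpha\le1$ and $k\ge1/\alpha$, Jensen's inequality gives

$$\mathbb E\|\nabla f(\bar x_k)\|^2\ge\alpha^2\sigma^2\sum_{l<k}(1-\alpha)^{2l}\ge\frac{\sigma^2}3\sqrt{\frac n{pT}}.$$

This exceeds the linear-speedup rate by a factor of order $n/p$. By Theorem 1, CZRS retains that rate on the same instance.

## VI. CONCLUSIONS

The rate $\mathcal O(\sqrt{p/(nT)})$ of compressed two-point optimization does not require independent data. It holds, with a leading constant unaffected by the dependence, whenever the coefficient in (2) decays with exponent above $1/2$. This threshold is exact. Remaining questions include the optimality of the term $(\tau/T)^{2/3}$ for rapidly mixing data, and the case of data whose law is influenced by the iterates.

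## APPENDIX

### A. Useful Lemmas

**Lemma 7 (Change of measure).** Let $P,D$ be probability measures with $d_{\rm TV}(P,D)\le\phi$, and let $\psi$ be vector-valued and square integrable under both. Then

$$\Big\|\int\psi\,d(P-D)\Big\|\le\min\Big\{2\phi\sup\|\psi\|,\ \Big(2\phi\int\|\psi\|^2d(P+D)\Big)^{1/2}\Big\}.$$

*Proof.* The left side is at most $\int\|\psi\|\,d|P-D|$. The measure $|P-D|$ has mass at most $2\phi$, which gives the first bound. Since $|P-D|\le P+D$, the Cauchy–Schwarz inequality gives the second. ∎

The next lemma is a simple form of the projective inequalities in [18], [19].

**Lemma 8 (Dependent sums).** Let $B$ be a power of two, and let $\mathbb E_k$ denote conditional expectation for a filtration indexed by $-B<k\le B$. Suppose $X_1,\dots,X_B$ are adapted, $\|X_k\|_{L^2}\le b_0$, and $\|\mathbb E_{k-h}X_k\|_{L^2}\le b_h$ for $h\in\mathbb D(B)$. Then

$$\Big\|\frac1B\sum_kX_k\Big\|_{L^2}\le\frac1{\sqrt B}\Big(b_0+\sum_{h\in\mathbb D(B)}\sqrt h\,b_h\Big).$$

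*Proof.* Put $Y_{k,h}=\mathbb E_{k-h}X_k-\mathbb E_{k-2h}X_k$ and write

$$X_k=(X_k-\mathbb E_{k-1}X_k)+\sum_{h\in\mathbb D(B),\,h<B}Y_{k,h}+\mathbb E_{k-B}X_k .$$

The first terms are orthogonal in $k$, so their sum has norm at most $\sqrt B\,b_0$. For fixed $h$, we have $\|Y_{k,h}\|_{L^2}\le b_h$, and $Y_{k,h}$ is orthogonal to $Y_{k',h}$ when $|k-k'|\ge h$. Splitting the indices into residue classes modulo $h$ gives

$$\Big\|\sum_kY_{k,h}\Big\|_{L^2}\le h\sqrt{B/h}\,b_h=\sqrt{Bh}\,b_h.$$

The last terms contribute at most $Bb_B$. ∎

**Lemma 9 (Dyadic sums).** Let $a\in[0,1]$, $b=(1+a)\theta\ne1$ and $u>0$. Then

$$\frac1{\sqrt B}\sum_{h\in\mathbb D(B)}\sqrt h\,\min\{u\phi_h,\sqrt{\phi_h}\}\le C(b)\,u^a\Big(\frac\tau B\Big)^{\min\{b,1\}/2},$$

where $C(b)$ depends only on $b$. For $a=0$, the bound also holds for $u=\infty$, with $u^0=1$.

*Proof.* The minimum is at most $u^a\phi_h^{(1+a)/2}=u^a\min\{1,(\tau/h)^{b/2}\}$. If $b<1$, the geometric sum $\sum_h\sqrt h(\tau/h)^{b/2}$ is at most $C(b)\sqrt B(\tau/B)^{b/2}$. If $b>1$, the sums over $h\le\tau$ and over $h>\tau$ are both geometric, and each is at most $C(b)u^a\sqrt\tau$. ∎

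For completeness, we include a version of the gossip estimate in [17].

**Lemma 10 (Compressed gossip).** Step 4 of Algorithm 1 preserves $\bar z$. If its input $\mathbf z^0$ is square integrable, then its output satisfies

$$\|\mathbf z-\bar{\mathbf z}\|_*\le\tfrac32(npT)^{-4}\|\mathbf z^0\|_*.$$

*Proof.* The average is preserved because the columns of $L$ sum to zero. Put $\gamma=\delta\rho/8$ and $\mathbf L=(L/\lambda_n)\otimes I_p$. Let $a=\|\mathbf z-\bar{\mathbf z}\|_*$ and $b=\|\mathbf z-\mathbf y\|_*$, and mark updated quantities by $+$. By Assumption 1, $\mathbf w=\mathbf z-\mathbf y^+$ satisfies $\|\mathbf w\|_*\le(1-\delta/2)b$. From

$$\mathbf z^+=\mathbf z-\gamma\mathbf L(\mathbf z-\bar{\mathbf z})+\gamma\mathbf L\mathbf w$$

we obtain

$$a^+\le(1-\gamma\rho)a+\gamma b,\qquad b^+\le(1-\delta/2+\gamma)b+\gamma a.$$

Since $\gamma+2\gamma/\rho\le3\delta/8$, it follows that

$$a^++\tfrac\rho2b^+\le(1-\delta\rho^2/16)\big(a+\tfrac\rho2b\big).$$

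Initially $a+\frac\rho2b\le\frac32\|\mathbf z^0\|_*$. The choice of $R$ completes the proof. ∎

### B. Proofs of Lemmas 1–6

Let $\mathcal F_k$ be generated by $\mathcal G_k$ and the algorithm's own randomness up to iteration $k$. That randomness is independent of the whole data array, so (2) also holds with $\mathcal F_k$ in place of $\mathcal G_k$.

By (1), smoothness and $\mu\le1$, every $k\in I_t$ satisfies

$$\|g_{i,k}\|\le2p\big(\|\nabla F_i(0,\xi_{i,k})\|+\|x_{i,t}\|+\|x_{i,t^-}\|+\tfrac12\big).\tag{13}$$

Here and below, terms involving $t^-$ are omitted when $t=0$. Assumption 4, Lemma 10 and induction on $t$ now show that all iterates and estimates are square integrable. In particular, $H<\infty$.

**1) Proof of Lemma 1.** Lemma 10 gives $\bar x_{t+1}=\bar x_t-\bar m_t$. By smoothness,

$$\begin{aligned}f(\bar x_{t+1})&\le f(\bar x_t)-\langle\nabla f(\bar x_t),\bar m_t\rangle+\tfrac12\|\bar m_t\|^2\\&=f(\bar x_t)-\tfrac12\|\nabla f(\bar x_t)\|^2+\tfrac12\|e_t\|^2.\end{aligned}\tag{14}$$

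Summation proves (4). Minkowski's inequality then gives

$$\Big(\sum_t\|\bar m_t\|_{L^2}^2\Big)^{1/2}\le\sqrt{2+\mathcal E^2}+\mathcal E\le2H.$$

Finally, Assumption 3 and (4) give $\mathbb EM(\bar x_t)^2\le\sigma^2+\eta^2(1+\mathcal E^2/2)\le\Lambda^2H^2$. ∎

**2) Proof of Lemma 2.** Let $\Omega=\max_{t\le K}\|\mathbf x_t-\bar{\mathbf x}_t\|_*$ and $X=\max_{t\le K}\|\mathbf x_t\|_*$. By (5), $X\le2\sqrt KH+\Omega$. Each epoch has at most $K$ ancestors, so (13) and Assumption 4 yield

$$\|\mathbf x_t-\mathbf m_t\|_*\le X+2pK(\Lambda+2X+\tfrac12)\le5pK(\Lambda+X).$$

Lemma 10 therefore gives

$$\Omega\le\tfrac{15}2(npT)^{-4}pK\big(3\sqrt K\Lambda H+\Omega\big).$$

Feasibility implies $K\le T$ and $T\ge R\ge44$. The coefficient of $\Omega$ on the right is thus at most $1/2$, and

$$\Omega\le45(npT)^{-5/2}\Lambda H\le\Lambda H/(npT).$$

By (1) and smoothness,

$$\|g_{i,k}-g^\circ_{i,k}\|\le2p\big(\|x_{i,t}-\bar x_t\|+\|x_{i,t^-}-\bar x_{t^-}\|\big)+p\mu.$$

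Hence $\|P_t\|_{L^2}\le p(4\Omega+\mu)\le5\Lambda H/(nT)$. ∎

**3) Proof of Lemma 3.** Fix $t$ and $k\in I_t$. For $s\in\mathcal A(t)$, put

$$V_s=\frac1n\sum_i\mathbb E\|\nabla F_i(\bar x_s,\xi_{i,k})\|^2,\qquad U_s=\mathbb EM(\bar x_s)^2.$$

Let $W<\infty$ be the largest of all these numbers. We know that $U_s\le\Lambda^2H^2$ and $V_0\le\Lambda^2$.

Take $s\in\mathcal A(t)\setminus\{0\}$. Iteration $k$ comes after the waiting phase of epoch $s$, so $\bar x_s$ and $\bar x_{s^-}$ are $\mathcal F_{k-B_s}$-measurable. Let $\Pi_i$ be the conditional law of $\xi_{i,k}$ given $\mathcal F_{k-B_s}$. Write $v_i=\|\nabla F_i(\bar x_s,\cdot)\|$ and $w_i=\|\nabla F_i(\bar x_{s^-},\cdot)\|$. Smoothness gives

$$(v_i^2-w_i^2)^2\le2\|\bar x_s-\bar x_{s^-}\|^2(v_i^2+w_i^2).$$

The second bound of Lemma 7 then implies

$$\Big|\int(v_i^2-w_i^2)\,d(\Pi_i-\mathcal D_i)\Big|\le2\sqrt{\phi_{B_s}}\,\|\bar x_s-\bar x_{s^-}\|\Big(\int(v_i^2+w_i^2)\,d(\Pi_i+\mathcal D_i)\Big)^{1/2}.$$

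Average over $i$, take expectations and apply the Cauchy–Schwarz inequality. Since $d_s\le2H\sqrt{s-s^-}$ by (5), we obtain

$$\big|(V_s-U_s)-(V_{s^-}-U_{s^-})\big|\le4d_s\sqrt{\phi_{B_s}W}\le8H\sqrt{(s-s^-)\phi_{B_s}W}.$$

Summing along the ancestors gives $V_s\le U_s+V_0+8\Gamma H\sqrt W$ for every $s\in\mathcal A(t)$. Thus $W\le2\Lambda^2H^2+8\Gamma H\sqrt W$, which implies $\sqrt W\le\sqrt2\Lambda H+8\Gamma H\le S$. ∎

**4) Proof of Lemma 4.** Condition on $\mathcal F_{k-1}\vee\mathcal G_k$. The only remaining randomness in $g^\circ_{i,k}$ is agent $i$'s coin and direction, so these vectors are conditionally independent over $i$. By (1), the conditional mean of $g^\circ_{i,k}$ is $\psi_{i,t}(\xi_{i,k})$. Its conditional second moment is at most

$$2p\big(\|\nabla F_i(\bar x_t,\xi_{i,k})\|^2+\|\nabla F_i(\bar x_{t^-},\xi_{i,k})\|^2\big).$$

The $nB_t$ summands of $N_t$ are therefore pairwise orthogonal, and Lemma 3 gives $\|N_t\|_{L^2}^2\le4pS^2/(nB_t)$. Inequality (6) follows from Lemma 2, because $\Lambda H\le S$ and $B_t\le T$. ∎

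**5) Proof of Lemma 5.** For $k\in I_t$, let

$$X_k=\frac1n\sum_i\Big(\psi_{i,t}(\xi_{i,k})-\int\psi_{i,t}\,d\mathcal D_i\Big).$$

Fix $1\le h\le B_t$. Because of the waiting phase, the functions $\psi_{i,t}$ are determined by $\mathcal F_{k-h}$. If $\Pi_i$ denotes the conditional law of $\xi_{i,k}$ given $\mathcal F_{k-h}$, then

$$\mathbb E[X_k\mid\mathcal F_{k-h}]=\frac1n\sum_i\int\psi_{i,t}\,d(\Pi_i-\mathcal D_i).$$

For $t\ge1$, smoothness gives $\sup\|\psi_{i,t}\|\le\|\bar x_t-\bar x_{t^-}\|$. For all $t$, Lemma 3 and (5) give

$$\frac1n\sum_i\mathbb E\int\|\psi_{i,t}\|^2\,d\Pi_i\le4S^2,\qquad\frac1n\sum_i\mathbb E\int\|\psi_{i,t}\|^2\,d\mathcal D_i\le4S^2.$$

By Lemma 7 and Jensen's inequality over $i$,

$$\|\mathbb E[X_k\mid\mathcal F_{k-h}]\|_{L^2}\le\min\{2d_t\phi_h,\ 4S\sqrt{\phi_h}\}.$$

The same estimates on $\psi_{i,t}$ give $\|X_k\|_{L^2}\le\min\{2d_t,4S\}$. Since $\phi_1=1$, Lemma 8 yields (7). ∎

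**6) Proof of Lemma 6.** Suppose that $\varepsilon_1,\varepsilon_2\le1$ and $2KR\le T$.

**(i) Feasibility.** We have $2^j/\omega_j^2\ge2^j/(1+j)^2\ge4/9$ and $T\ge2KR\ge54K$. Hence each $B^{(j)}$ is well defined, and

$$\frac1{B^{(j)}}\le\frac{48K\omega_j^2}{2^jT}.\tag{15}$$

There are at most $K/2^j$ epochs of level $j$. Also,

$$\sum_j\omega_j^{-2}\le2\sum_{l\ge0}(1+l)^{-2}+\sum_{l\in\mathbb Z}(1+|l|)^{-2}<6.$$

Thus $2\sum_tB_t\le T/2$, and the schedule is feasible.

**(ii) Second moments.** Let $\vartheta=\min\{\theta,2/3\}$. The condition $\varepsilon_2\le1$ implies $K(\tau/T)^\vartheta\le1$. Since $\phi_h\le(\tau/h)^\vartheta$, inequality (15) gives

$$2^j\phi_{B^{(j)}}\le48\,\omega_j^2\,K\Big(\frac\tau T\Big)^\vartheta\Big(\frac{2^j}K\Big)^{1-\vartheta}\le48(1+J-j)^2\,2^{-(J-j)/3}.$$

The ancestors of an epoch have distinct levels. Therefore $\Gamma\le C$ and $S\le C\Lambda H$, with absolute constants.

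**(iii) Summation over the tree.** An epoch $s$ of level $j$ is an ancestor of exactly $2^j$ epochs, namely $s,\dots,s+2^j-1$. Group the terms of (3) by level and apply Minkowski's inequality:

$$\mathcal E\le\sum_{j=0}^J\Big(2^j\sum_{t:\,j(t)=j}\|P_t+N_t\|_{L^2}^2\Big)^{1/2}+\sum_{j=0}^JA_j,\qquad A_j^2=2^j\sum_{t:\,j(t)=j}\|Z_t\|_{L^2}^2.$$

By (6), (15) and $\omega_j\le1+j$, the first sum is at most

$$C\Lambda HK\sqrt{\frac p{nT}}\sum_j\omega_j2^{-j/2}\le CH\sqrt{\varepsilon_1}.\tag{16}$$

**(iv) Data error.** For $j<J$, the intervals $[t^-,t)$ belonging to epochs of level $j$ are disjoint and have length $2^j$. By the Cauchy–Schwarz inequality and (5),

$$\sum_{t:\,j(t)=j}d_t^2\le4\cdot2^jH^2.$$

Put $u_j=2^j/(\Lambda\sqrt K)$ for $j<J$, and $u_J=\infty$. Applying Minkowski's inequality to (7) gives

$$A_j\le\frac{CH\Lambda\sqrt K}{\sqrt{B^{(j)}}}\sum_{h\in\mathbb D(B^{(j)})}\sqrt h\,\min\{u_j\phi_h,\sqrt{\phi_h}\}.$$

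We estimate this expression by Lemma 9 and (15). At level $J$ we have $\omega_J=1$, and the choice $a=0$ gives

$$A_J^2\le C_\theta H^2\Lambda^2K(\tau/T)^{\bar\theta}\le C_\theta H^2\varepsilon_2.$$

For $j<J$ there are two cases.

*Case $\theta<2/3$.* Take $a=1/2$, so that $b=3\theta/2<1$. Then

$$A_j^2\le C_\theta H^2\Lambda^2Ku_j\Big(\frac\tau{B^{(j)}}\Big)^b\le C_\theta H^2\Lambda K^{3/2}\Big(\frac\tau T\Big)^b\omega_j^2\,2^{-(1-b)(J-j)}.$$

Since $\Lambda\ge1$, we have $\Lambda K^{3/2}(\tau/T)^b\le(\Lambda^2K(\tau/T)^\theta)^{3/2}\le\varepsilon_2$. Using $\omega_j\le1+J-j$, we conclude that $\sum_{j<J}A_j\le C_\theta H\sqrt{\varepsilon_2}$.

*Case $\theta>2/3$.* Fix $a_0\in[0,1/2)$, depending only on $\theta$, such that $(1+a_0)\theta>1$. Take $a=1$ for $j\le j_*$ and $a=a_0$ for $j>j_*$. In both ranges $b>1$, so

$$A_j^2\le C_\theta H^2\Lambda^2Ku_j^{2a}\frac\tau{B^{(j)}}\le C_\theta H^2\,\frac{\Lambda K^{3/2}\tau}T\,\omega_j^2u_j^{2a-1}.$$

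Because $2^{j-j_*}\le u_j<2^{j-j_*+1}$, we have $u_j^{2a-1}\le2\cdot2^{-(1-2a_0)|j-j_*|}$. Using $\omega_j\le1+|j-j_*|$, we again obtain $\sum_{j<J}A_j\le C_\theta H\sqrt{\varepsilon_2}$.

**(v) Conclusion.** Combining (16) with step (iv) gives

$$\mathcal E\le(1+\mathcal E)\big(C\sqrt{\varepsilon_1}+C_\theta\sqrt{\varepsilon_2}\big).$$

Choose $c$ and $c_\theta$ so that, under (8), each term in the last factor is at most $1/4$. Since $\mathcal E$ is finite, $\mathcal E\le1$ follows. ∎

### C. Proof of Theorem 1

If $K\ge2$, Lemma 6 gives $\mathcal E\le1$ and $H\le2$. Lemmas 1 and 2 then give (10) and

$$\frac1K\sum_{t<K}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac3K.$$

These conclusions also hold when $K=1$, because $\|\nabla f(0)\|^2\le2$.

In either case, $2K$ violates one of the conditions in (8):

- If $\varepsilon_1(2K)>c$, then $1/K\le C\Lambda\sqrt{p/(nT)}$.
- If $\varepsilon_2(2K)>c_\theta$, one of its two terms exceeds $c_\theta/2$. Hence $1/K\le C_\theta(\Lambda\tau/T)^{2/3}+C_\theta\Lambda^2(\tau/T)^{\bar\theta}$.
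- If $4KR>T$, then $1/K\le4R/T$.

Undoing the normalization proves (9) and (10). ∎

### D. Proof of Theorem 2

All limits in this proof are taken as $T\to\infty$ with the other parameters fixed. Both $K$ and $R$ are $\mathcal O(\ln T)$. Thus, for large $T$, the batch sizes in (11) are well defined and $KR\le T/2$. Since $\sum_{l\ge1}\kappa/(\kappa+l)^2\le1$, we also have $2\sum_tB_t\le T/2$. The schedule is therefore feasible.

For all $0\le t<K$, we have $B_t\le B_0$ and

$$\frac1{B_t}\le\frac{16\kappa}T\Big(1+\frac{K-t}\kappa\Big)^2.\tag{17}$$

It follows that $\Gamma^2\le K\max_t\phi_{B_t}\to0$, so $S\le3\Lambda H$ for large $T$.

Each epoch has at most two ancestors. Combining (3), (6), (7), (17) and Lemma 9 with $a=0$ gives

$$\|e_t\|_{L^2}^2\le H^2\beta_T\Big(1+\frac{K-t}\kappa\Big)^2,\qquad\beta_T=\Lambda^2\Big[C\frac{\kappa p}{nT}+C_\theta\Big(\frac{\kappa\tau}T\Big)^{\bar\theta}\Big].$$

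Hence $\mathcal E^2\le H^2\beta_TK(1+K)^2$. The factor multiplying $H^2$ tends to zero, so $\mathcal E\le1$ for large $T$. Lemmas 1 and 2 now give (10).

By (14) and Assumption 5,

$$\mathbb E[f(\bar x_{t+1})-f^*]\le\Big(1-\frac1\kappa\Big)\mathbb E[f(\bar x_t)-f^*]+\frac12\|e_t\|_{L^2}^2 .$$

Iterating this inequality and using $H\le2$ gives

$$\mathbb E[f(\bar x_K)-f^*]\le e^{-K/\kappa}+2\beta_T\sum_{l\ge1}e^{-(l-1)/\kappa}\Big(1+\frac l\kappa\Big)^2\le\frac1{nT}+C\kappa\beta_T.$$

The term $1/(nT)$ is absorbed by the first term of $C\kappa\beta_T$. Undoing the normalization proves (12). ∎

### E. Proof of Theorem 3

Choose

$$(m,a,q)=\begin{cases}\big(T,\ 1/4,\ (\tau/T)^\theta\big),&\theta\le1,\\ \big(\lceil\tau\rceil,\ \tau/(4T),\ 1\big),&\theta>1,\end{cases}$$

and put $\pi=aq=\frac14(\tau/T)^{\bar\theta}$. Let $Y_1,Y_2,\dots$ be Bernoulli$(a)$ and let $Y'_1,Y'_2,\dots$ be Bernoulli$(q)$, all independent. For a sign $s\in\{\pm1\}$, define

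$$F_i(x,\xi)=\frac\nu2\|x\|^2+\xi[x]_1,\qquad\xi_{i,k}=\frac{s\sigma}{\sqrt\pi}\,Y_{\lceil k/m\rceil}Y_k' .$$

Let $\mathcal D_i$ be the common law of these samples.

We first check the assumptions. Each sample has mean $s\sigma\sqrt\pi$ and second moment $\sigma^2$. Therefore

$$f(x)=\frac\nu2\|x\|^2+s\sigma\sqrt\pi\,[x]_1,\qquad\|\nabla f(x)\|^2=2\nu(f(x)-f^*).$$

We have $f(0)-f^*=\sigma^2\pi/(2\nu)\le\Delta$ and $M(x)^2\le\sigma^2+2\nu(f(x)-f^*)$. Thus Assumptions 2, 3 and 5 hold, as does the moment condition in Assumption 4.

To verify (2), note that $\xi_{i,k+h}$ is independent of $\mathcal G_k$ when $h\ge m$. When $1\le h<m$, both the conditional and the unconditional probability that $\xi_{i,k+h}\ne0$ lie in $[0,q]$. The total variation distance is then at most $q$, and $q\le\phi_h$ for both parameter choices.

Finally, let $E$ be the event that $Y_l=0$ for all $l\le\lceil T/m\rceil$. Then

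$$\mathbb P(E)\ge1-a\lceil T/m\rceil\ge\tfrac12.$$

Run the algorithm on both signs with the same $Y$, $Y'$ and internal randomness. On $E$ all observed samples are zero, so the two outputs coincide. For any point $\hat x$,

$$\frac12\sum_{s=\pm1}\big(\nu[\hat x]_1+s\sigma\sqrt\pi\big)^2\ge\sigma^2\pi.$$

For at least one sign, therefore,

$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{\sigma^2\pi}2=\frac{\sigma^2}8\Big(\frac\tau T\Big)^{\bar\theta}.\qquad∎$$
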